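# Dichotomies for Two-Trace and Input/Output Hypernode Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify asynchronous information-flow policies, one formula at a time, by the complexity of model checking. A *policy* is a universal sentence of hypernode logic that compares each program variable with itself across finite executions, up to stuttering and prefixing. We prove that checking a fixed two-trace policy between two finite Kripke structures is either in NL, with counterexamples of polynomial length, or undecidable already for three-valued variables. It is undecidable exactly when the truth table of the policy contains a pattern of four entries, which we call a *square*.

Within a single structure we prove the same dichotomy, with effective criteria, for two classes. The first consists of the two-trace policies in which each variable occurs only positively or only in stutter-equivalences. The second consists of the policies on any number of traces in which each variable occurs with one polarity. The dichotomy extends to fixed hypernode automata built from these two classes.

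## 1 Introduction

Information-flow policies relate several executions of a program. In a concurrent program these executions do not proceed in lockstep, and different variables may drift apart by different amounts. Hypernode logic, introduced by Bartocci, Henzinger, Ničković and Oliveira da Costa [1], is designed for this situation. It records the sequence of values of each variable separately and compares such sequences by the prefix order. Hypernode automata attach formulas of this logic to the modes of a system.

The purpose of [1] is to verify such specifications automatically, and it states that model checking is decidable for all of them. This statement does not hold. The algorithm lets different variables follow different paths of the system (Section 2). When they follow the same path, as the semantics of hypernode automata requires, the classical encoding of Post's correspondence problem into multi-tape automata [15] applies. So the question behind [1] remains: *which asynchronous policies can be verified?*

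Known positive results restrict the syntax, for example by allowing only one variable in the premise of an implication [9]. Such restrictions do not locate the boundary. A policy with several premises can be easy, and adding a conjunct can turn an undecidable policy into an easy one.

We find the exact boundary for two traces drawn from two given structures. Suppose that a policy rejects some way in which two traces match. Suppose also that it accepts once we destroy the match on a set $A$ of variables, or on a disjoint set $B$, or on both. We call this a *square*. Every square encodes Post's problem. Our main result is the converse: in the absence of a square, model checking is in NL.

The algorithm never synchronizes two variables at once. We cut a counterexample at a number of places that depends only on the policy. We show that it then remains a counterexample when the pieces are replaced by *arbitrary* paths that have the same endpoints, the same numbers of value changes, and the same equalities between variables. Hence a counterexample can be rebuilt from a description of logarithmic size.

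Section 2 illustrates the boundary, Section 3 defines the criteria, and Section 4 proves the dichotomies. Section 5 compares them with earlier work.

#### Summary of contributions

For each fixed specification of the following kinds, model checking over explicitly given finite structures is either in NL or undecidable, and one can compute which case holds.

1. Arbitrary two-trace policies, checked between two structures (Theorem 13).
2. Two-trace policies checked within one structure, if each variable occurs only positively or only in stutter-equivalences (Theorem 14).
3. Policies on any number of traces checked within one structure, if each variable occurs only positively or only negatively (Theorem 16).
4. Hypernode automata whose nodes are policies of kind 2 or 3 (Theorem 17).

We do not classify the remaining policies within one structure, comparisons between different variables, or quantifier alternation.

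## 2 Motivating Example

Consider a program with input streams $x,y$ and an output stream $z$. Write $\mathrm{eq}(x)$ if $x$ runs through the same values in two executions, up to stuttering. A policy built from such atoms is described by the sets of variables on which two executions are allowed to agree.

| Policy | Allowed agreement sets | Model checking |
|---|---|---|
| $\psi_1=\mathrm{eq}(x)\to\mathrm{eq}(z)$ | all but $\{x\},\{x,y\}$ | NL |
| $\psi_2=\mathrm{eq}(x)\wedge\mathrm{eq}(y)\to\mathrm{eq}(z)$ | all but $\{x,y\}$ | undecidable |
| $\psi_3=\psi_2\wedge(\mathrm{eq}(x)\vee\mathrm{eq}(y))$ | $\{x\},\{y\},\{x,z\},\{y,z\},\{x,y,z\}$ | NL |

The policy $\psi_2$ says that the output depends only on the inputs. The policy $\psi_3$ adds that no two executions differ in both inputs.

For policies of this form, a square amounts to two allowed sets whose intersection is allowed and whose union is not. In $\psi_2$, the sets $\{x\}$ and $\{y\}$ give a square. In $\psi_3$, two allowed sets with an allowed intersection are nested, so there is no square.

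To see where the algorithm of [1] goes wrong, take a structure with two isolated worlds. Both are entries and exits, and they give $(x,y)$ the values $(0,0)$ and $(1,1)$. The stutter-free automaton of [1, Section 4.2] keeps an independent world for each variable. It therefore also accepts $(0,1)$, which no execution produces.

## 3 Hypernode Policies

### 3.1 Traces and Policies

Fix a set $X$ of $m$ program variables. A *trace* maps each $x\in X$ to a nonempty finite word. We write $u\le v$ if $u$ is a prefix of $v$.

An *open Kripke structure* $K$ is a finite directed graph of worlds, with entry and exit worlds, in which each world assigns a value to each variable. The finite domain of values is part of $K$. A path is *complete* if it leads from an entry to an exit. Its trace maps $x$ to the sequence of values of $x$ along the path, with consecutive repetitions deleted. The set of traces of complete paths is $T(K)$.

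**Definition 1.** A *policy* is a sentence $\forall\pi_1\dots\forall\pi_k\,\psi$, where $\psi$ is a Boolean combination of atoms $x(\pi_i)\precsim x(\pi_j)$. A tuple $(\sigma_1,\dots,\sigma_k)$ of traces satisfies this atom if $\sigma_i(x)\le\sigma_j(x)$. For $k=2$, the formula $\mathrm{eq}(x)$ abbreviates $x(\pi_1)\precsim x(\pi_2)\wedge x(\pi_2)\precsim x(\pi_1)$.

- A two-trace policy is *standard* if every variable occurs only positively or only within $\mathrm{eq}(\cdot)$.
- A policy is an *input/output policy* if $X$ is partitioned into *inputs*, which occur only negatively, and *outputs*, which occur only positively.

We identify a policy with $\psi$. A tuple that falsifies $\psi$ is a *counterexample*.

> **Model-checking problems for a fixed policy $\psi$**
>
> *Within one structure:* given $K$, do all tuples in $T(K)^k$ satisfy $\psi$?
>
> *Between two structures* ($k=2$): given $K_1$ and $K_2$, do all pairs in $T(K_1)\times T(K_2)$ satisfy $\psi$?

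The first problem is that of [1]. The second compares two programs, or one program under two initial conditions. We call a problem *tractable* if it is in NL and every negative instance has a counterexample produced by paths of polynomial length. The polynomial may depend on the policy.

### 3.2 Squares

The *type* of a pair $(\sigma_1,\sigma_2)$ is a map $t:X\to\{=,<,>,\bot\}$. It records whether $\sigma_1(x)$ is equal to, a proper prefix of, a proper extension of, or incomparable with $\sigma_2(x)$. The type determines the truth value of a two-trace policy. We call it *good* if this value is true and *bad* otherwise.

Let $M(t)=\{x: t(x)\ne\bot\}$. For $A\subseteq X$, let $t[A]$ be $t$ with all entries in $A$ changed to $\bot$. Let $e$ be the type with all entries $=$.

**Definition 2.** A *square* is a triple $(t,A,B)$, with $A,B$ disjoint subsets of $M(t)$, such that $t$ is bad and $t[A]$, $t[B]$ and $t[A\cup B]$ are good.

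**Example 3.**

(a) A negation-free policy has no square, since $t[A]$ is bad whenever $t$ is. This covers the three forms of observational determinism [20, 12, 18] specified in [1].

(b) An implication with a premise about one variable $x$ and a negation-free conclusion has no square, since $x$ would have to lie in both $A$ and $B$. A conjunction of square-free policies is square-free.

(c) Consider a conjunction of dependencies $\bigwedge_{x\in Y}\mathrm{eq}(x)\to\mathrm{eq}(z)$. Its allowed agreement sets are closed under intersection. It is therefore square-free exactly when they are closed under union, that is, when it can be rewritten with $|Y|\le1$ throughout.

(d) Give each variable a weight in an abelian group, and prescribe the total weight of the variables on which the two traces differ. This policy has no square, because the weights of $t$ and $t[A\cup B]$ have the same sum as those of $t[A]$ and $t[B]$.

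An instance of (d) is "an even number of variables differ". For $m\ge3$, this condition on pairs is not a conjunction of implications as in (b). An implication that fails at $e[\{z\}]$ also fails at $e[\{y,z\}]$ for any $y\notin\{x,z\}$. ◁

**Proposition 4.** *Deciding whether a given two-trace policy has a square is NP-complete.*

*Proof.* A square can be guessed and checked. For hardness, take a propositional formula $\chi$ and replace each proposition by $\mathrm{eq}$ of its own variable. For new variables $x,y$, the policy $\neg(\chi\wedge\mathrm{eq}(x)\wedge\mathrm{eq}(y))$ has a square if and only if $\chi$ is satisfiable. ∎

### 3.3 Obstructions

Fix an input/output policy with $k$ trace variables. A set of traces is *violating* if it has at most $k$ elements and some counterexample consists of its elements. A map $f$ between sets of traces is a *homomorphism* if

- $\sigma(x)\le\tau(x)$ implies $f(\sigma)(x)\le f(\tau)(x)$ for every input $x$, and
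- $\sigma(y)\not\le\tau(y)$ implies $f(\sigma)(y)\not\le f(\tau)(y)$ for every output $y$.

By the polarity conditions, homomorphisms map counterexamples to counterexamples.

**Definition 5.** An *obstruction* is a violating set $S$ such that every homomorphism from a violating set into $S$ has a right inverse that is a homomorphism.

A *channel* of $S$ is a pair $(x,J)$, where $x$ is an input and $J$ is a connected component of the graph on $S$ that joins traces with comparable $x$-words. The set $S$ is *acyclic* if the bipartite graph that joins each channel $(x,J)$ to the members of $J$ is a forest.

**Lemma 6.** *Every violating set receives a homomorphism from an obstruction. One can decide whether all obstructions of a given policy are acyclic.*

*Proof.* Up to bijections that preserve and reflect all atoms, there are finitely many sets of at most $k$ traces, and they can be listed. Indeed, for each variable, name its at most $k$ words and replace each word by the increasing list of its named prefixes. This proves the second claim.

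For the first claim, consider the violating sets that map to the given one. Among those that are minimal in the homomorphism preorder, take $S$ of least size. The image of an endomorphism of $S$ is violating and homomorphically equivalent to $S$. So every endomorphism is a permutation.

Let $f:S'\to S$ be a homomorphism with $S'$ violating. Minimality gives a homomorphism $g:S\to S'$, and $(fg)^j$ is the identity for some $j\ge1$. Then $g(fg)^{j-1}$ is a right inverse of $f$. ∎

## 4 Model Checking

We first give one algorithm, which is complete whenever counterexamples can be made insensitive to most of their own steps. We then show that each of our policies either has this property or has an undecidable model-checking problem.

### 4.1 Uniform Counterexamples

Add a self-loop to every world, which changes no set $T(K)$. The product $K_1\times\dots\times K_k$ has $k$ copies of each variable. Its components can wait for each other, so its complete paths produce exactly the tuples in $T(K_1)\times\dots\times T(K_k)$.

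We say that the step in which $x$ changes for the $(p-1)$-st time *writes position* $p$ of $x$.

**Definition 7.** A path $\eta$ is a *substitute* for a path $\rho$ if

1. they have the same first world and the same last world,
2. every variable changes equally often along them, and
3. any two variables that are equal in all worlds of $\rho$ are equal in all worlds of $\eta$.

A *cut path* of *rank* $r$ is a complete path divided into $r$ consecutive *pieces*, some of which may have no steps. A *variant* of it is obtained by replacing every piece by a substitute. A *uniform counterexample* is a cut path of the product all of whose variants produce counterexamples.

We use three immediate facts.

- **(F1)** In all variants the words have the same lengths, and each piece writes the same positions.
- **(F2)** Replacing disjoint factors of a piece by substitutes gives a substitute for the piece. Hence additional cuts can only remove variants. A variant of a variant is a variant.
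- **(F3)** All variants have the same first letters. If there is a cut right after the step that writes position $p$ of $x$, all variants have the same letter at that position, namely the value of $x$ at the cut. We say that such a cut *pins* the position.

**Lemma 8.** *Fix $k$, $m$ and $r$. If the product has a uniform counterexample of rank at most $r$, then a path of polynomial length produces a counterexample.*

*Proof.* Let the product have $n$ worlds and $d=km$ variables.

*Reducing the number of cycles.* Divide a piece at the first visit to each of its worlds. Delete simple cycles from each part until no world repeats in it. What remains is a base path of at most $n^2$ steps that visits all worlds of the piece.

Each deleted cycle has a vector of change counts in $\{0,\dots,n\}^d$. For every nonzero vector that occurs, keep one cycle and the multiplicity of the vector.

Put $b=d!\,n^d$, and suppose that $d+1$ vectors have multiplicity at least $b$. By Cramer's rule they satisfy an integer linear dependency whose coefficients are at most $b$ in absolute value, with at least one positive. Subtract these coefficients from the multiplicities repeatedly, until one multiplicity falls below $b$. The multiplicities stay nonnegative and the total change is preserved. By repeating this, we leave at most $d$ multiplicities that are $b$ or more.

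Attach the cycles to the base path with their new multiplicities. The result is a substitute for the piece, where condition 3 holds because it uses only worlds of the piece. Doing this for all pieces yields a counterexample path

$$\alpha_0\,\beta_1^{a_1}\alpha_1\cdots\beta_s^{a_s}\alpha_s,\qquad s\le rd,$$

where the $\beta_j$ are cycles, and all $\alpha_j$ and $\beta_j$ have polynomial length.

*Reducing the exponents.* Every exponent vector $\mathbf a'\in\mathbb N^s$ gives a complete path. Each of its $d$ words has the form $u_0v_1^{a'_1}u_1\cdots v_s^{a'_s}u_s$, with $u_j,v_j$ independent of $\mathbf a'$. Let $L$ be a common multiple of all nonzero lengths $|v_j|$ that exceeds all lengths $|u_j|$, over all $d$ words. There are boundedly many such lengths, so $L$ can be taken polynomial.

A *border* is an endpoint of a factor $u_j$ or $v_j^{a'_j}$. Its position is an affine function of $\mathbf a'$. For every difference $\delta$ of two borders, possibly of different words, we impose the following condition:

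- if $|\delta(\mathbf a)|<L$, then $\delta(\mathbf a')=\delta(\mathbf a)$;
- otherwise $|\delta(\mathbf a')|\ge L$, and $\delta(\mathbf a')$ has the same sign and the same residue modulo $L$ as $\delta(\mathbf a)$.

These conditions preserve the prefix comparison of any two words. The borders keep their order, so the two lengths compare as before. The borders also divide the common range of the words into corresponding intervals, each inside one factor of each word. The offset of an interval is unchanged in a factor $u_j$, and unchanged modulo $L$ in a power.

An interval shorter than $L$ therefore keeps its content in both words. Any other interval lies inside a power in both words. Its two contents have period $L$ and keep their first $L$ letters. So they are equal for $\mathbf a'$ exactly when they are equal for $\mathbf a$.

With one extra unknown for each large difference, the conditions become boundedly many linear equations over $\mathbb N$ in boundedly many unknowns. Their coefficients are polynomial, and $\mathbf a$ gives a solution. By Papadimitriou [14], a system of $p$ equations in $q$ unknowns that is solvable over $\mathbb N$, with integer coefficients and constants at most $H$ in absolute value, has a solution bounded by $q(pH)^{2p+1}$. This gives polynomial exponents. ∎

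**Proposition 9.** *Fix a policy, a class of instances and a number $r$. Suppose that for every counterexample in an instance of the class, the instance has a uniform counterexample of rank at most $r$ whose longest word is no longer than the longest word of that counterexample. Then model checking is tractable on this class.*

*Proof.* By Lemma 8, a negative instance has a counterexample of polynomial length. Applying the hypothesis to this counterexample gives a uniform one with polynomial change counts.

Its *description* lists the first world, the last world and the worlds at the cuts. For each piece it also lists the change counts and the pairs of variables that are equal throughout. This takes $O(\log n)$ bits.

The algorithm tries all descriptions with an entry as first world and an exit as last world. For each piece it looks for a path with the listed data. This is reachability in a graph of polynomial size. A node consists of a world that satisfies the listed equalities, together with the change counts so far.

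With an NL oracle, a logspace machine can generate a canonical such path by always moving to the least successor that is closer to the target. It concatenates these paths and evaluates $\psi$ on the resulting tuple, regenerating letters when it needs them.

The algorithm reports only actual counterexamples. On the description of a uniform counterexample it generates a variant, and so finds one. It runs in $\mathrm L^{\mathrm{NL}}$, which equals NL because NL is closed under complement [13]. ∎

### 4.2 Model Checking Two-Trace Policies

#### From square-free policies to uniform counterexamples

Add to $X$ a variable $o$ that does not occur in $\psi$ and has the same constant value in $K_1$ and $K_2$. This creates no square. We count $o$ in $m$.

Let $\rho_1,\rho_2$ be complete paths of $K_1,K_2$ whose traces have a bad type $t$. Put $M=M(t)$, so that $o\in M$. For each $y\notin M$, pin in both paths a position at which the two $y$-words differ. We will add further cuts later.

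A *pair* consists of a variant of $\rho_1$ and a variant of $\rho_2$, chosen independently. For $x\in M$, let $\ell_x$ be the length of the shorter $x$-word. A pair *agrees on* $x$ if its two $x$-words have the same first $\ell_x$ letters. By (F1) and (F3), a pair that agrees on exactly the variables in $C\subseteq M$ has type

$$t|C:=t[M\setminus C].$$

For $x\in M$, define

$$C_x=\{y\in M:\text{ every pair that agrees on }x\text{ agrees on }y\}.$$

Additional cuts can only enlarge these sets.

An *$x$-alignment* of a pair is a product path that runs through both paths and advances one or both of them in each step. For $2\le p\le\ell_x$, both components must write position $p$ of $x$ in the same step. To build one, advance each component until it is about to write the next such position, then advance both, and repeat. Finally, finish both paths. The alignment *inherits* a cut wherever one of its components first reaches one of its own cuts.

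The next lemma is the central step. It destroys all matches not implied by $x$ at once, unless a few more cuts reveal a new implication.

**Lemma 10.** *Let $\rho_1,\rho_2$ have rank at most $r$, and let $x\in M$. At least one of the following holds.*

*(a) Some pair agrees on exactly the variables in $C_x$.*

*(b) One can add cuts so that $C_x$ grows strictly and both ranks stay at most $2r+6m^2$.*

*Proof.* Let $\theta$ be an $x$-alignment of $(\rho_1,\rho_2)$ with its inherited cuts, and put $N=3m^2$.

A *window* is a nonempty interval of steps within one piece of $\theta$. It determines a factor of a piece of $\rho_1$ and a factor of a piece of $\rho_2$. A *move* in the window replaces these two factors by substitutes. By (F2), this yields a pair. The window is *$y$-separating* if some move in it yields a pair that agrees on $x$ but not on $y$.

We use twice that, by the definition of an alignment,

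$$\text{every window writes the same positions }p\le\ell_x\text{ of }x\text{ in both components.}\tag{$*$}$$

*Case 1: for some $y\in M\setminus C_x$, there are no $N$ pairwise disjoint $y$-separating windows.*

The greedy algorithm for intervals gives fewer than $N$ steps that meet all $y$-separating windows. Cut $\theta$ before and after each of these steps, and call the nonempty pieces *blocks*. No block is $y$-separating. A block either avoids the chosen steps, or consists of one step, in which case no move changes a letter, by (F3).

Cut $\rho_1$ and $\rho_2$ at all block boundaries. Their ranks are now at most $2r+2N$. We show that $y\in C_x$ for the new cuts.

Take a pair that agrees on $x$. It results from one move in each block. By $(*)$, each of these moves, applied alone to $(\rho_1,\rho_2)$, preserves agreement on $x$. Since no block is $y$-separating, each move alone also preserves agreement on $y$.

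Now consider a position $p$ of $y$ with $2\le p\le\ell_y$.

- If both components write it in the same block, only the move in that block affects the two letters. So they are equal.
- If they write it in different blocks, each of the two moves alone leaves the other letter untouched and preserves agreement on $y$. So neither move changes its own letter, and the two letters are again equal.

Thus the pair agrees on $y$, and (b) holds.

*Case 2: for every $y\in M\setminus C_x$, there are $N$ pairwise disjoint $y$-separating windows.*

For each of these windows, fix a separating move and a position $p\le\ell_y$ of $y$ at which it creates a disagreement. The at most two steps of $\theta$ that write this position are the *anchors* of the window. An anchor may lie outside its window.

Windows listed for different variables *conflict* if they intersect or one contains an anchor of the other. Fix two variables and count conflicts among their $N^2$ pairs of windows. At most $2N$ pairs intersect, since in each such pair one window contains the first step of the other. At most $4N$ pairs conflict through an anchor, since each of the at most $4N$ anchors lies in at most one window of the other family.

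Choose one window for each $y\in M\setminus C_x$, uniformly and independently. The probability of a conflict is at most $\binom m2\cdot 6/N<1$. So there is a choice without conflicts. Apply all its moves together, which yields a pair by (F2).

By $(*)$, each position $p\le\ell_x$ of $x$ is affected by at most one move. So the pair agrees on $x$, and hence on all of $C_x$. For $y\in M\setminus C_x$, no other chosen window contains an anchor of the window for $y$. So the disagreement on $y$ survives, and (a) holds. ∎

**Proposition 11.** *If $\psi$ has no square, then for every counterexample in $T(K_1)\times T(K_2)$ there is a uniform counterexample with the same word lengths and rank $2^{O(m^2)}$.*

*Proof.* Apply alternative (b) of Lemma 10 as long as it holds for some $x$. Each application increases $\sum_x|C_x|$, which is at most $m^2$. The process therefore stops with ranks $2^{O(m^2)}$, and then (a) holds for every $x\in M$.

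Write $y\preceq x$ for $y\in C_x$. This is a preorder on $M$ in which $o$ lies below every element. Choose an inclusion-minimal nonempty downward closed set $C\subseteq M$ such that $t|C$ is bad. It exists because $t|M=t$.

Suppose that $C$ has two different maximal equivalence classes $A$ and $B$. Neither contains $o$. So $C\setminus A$, $C\setminus B$ and $C\setminus(A\cup B)$ are nonempty, downward closed, and smaller than $C$. Their types are good, which makes $(t|C,A,B)$ a square. Hence $C$ has just one maximal class, and $C=C_x$ for any $x$ in it.

By (a), some pair $(\eta_1,\eta_2)$ agrees on exactly $C_x$. In this pair, pin a disagreement for every $y\in M\setminus C_x$. Let $\theta$ be an $x$-alignment of the pair with its inherited cuts. If $\ell_x>1$, add a cut right after position $\ell_x$ of $x$ is written.

Up to that cut, the two copies of $x$ are equal in every world of $\theta$. By conditions 2 and 3 of Definition 7, every variant of $\theta$ therefore agrees on $x$. For $\ell_x=1$ this follows from (F3).

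By (F2), the components of a variant of $\theta$ are variants of $\eta_1$ and $\eta_2$, and hence of $\rho_1$ and $\rho_2$. So they agree on all of $C_x$. They also keep the pinned disagreements. Thus every variant of $\theta$ has the bad type $t|C$. ∎

#### From squares to Post's correspondence problem

We use Ruohonen's theorem [17]: given injective morphisms $g_1,g_2$ on $\Gamma^*$, it is undecidable whether $g_1(w)=g_2(w)$ for some $w\in\Gamma^+$. We call such a word $w$ a *solution*.

**Lemma 12.** *Let $S$ be a finite union of families $\{\tau_w:w\in\Gamma^+\}$, each given by $\tau_w(x)=u_xf_x(w)v_x$ for words $u_x,v_x$ and morphisms $f_x$. One can construct a three-valued structure $K$ with one entry world such that $T(K)$ is the image of $S$ under a coding of words that preserves and reflects $\le$. The coding depends only on the alphabet.*

*Proof.* Encode the letters by binary blocks of equal length. Then encode a bit string $b_1\cdots b_j$ by $2b_12\cdots b_j2$, which has no consecutive repetitions.

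The binary form of $S$ is generated by a finite graph with one initial node, in which each edge appends at most one bit to one variable. Turn its nodes into worlds where all variables equal $2$. Subdivide each edge that appends a bit $b$ to $x$ by a world where $x=b$ and all other variables equal $2$. ∎

We can now state the main result.

**Theorem 13.** *Let $\psi$ be any two-trace policy. If $\psi$ has no square, then checking it between two structures is tractable. Otherwise this problem is undecidable, even for three-valued structures.*

*Proof.* The first part follows from Propositions 9 and 11.

For the second, let $(t,A,B)$ be a square and let $\#$ be a new letter. For $x\in M(t)$, put $s^1_x=\#$ if $t(x)$ is $>$, and $s^2_x=\#$ if $t(x)$ is $<$. All other words $s^i_x$ are empty. For $i\in\{1,2\}$ and $w\in\Gamma^+$, define

$$\tau^i_w(x)=\begin{cases}w\,\#\,s^i_x&\text{if }x\in A,\\ g_i(w)\,\#\,s^i_x&\text{if }x\in B,\\ \#\,s^i_x&\text{if }x\in M(t)\setminus(A\cup B),\\ i\,w\,\#&\text{if }x\notin M(t).\end{cases}$$

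Let $K_i$ generate $\{\tau^i_w:w\in\Gamma^+\}$ as in Lemma 12.

Two words that differ in the part before their first $\#$ are incomparable. So $(\tau^1_w,\tau^2_{w'})$ has type $t[D]$, where $D$ contains $A$ if $w\ne w'$, contains $B$ if $g_1(w)\ne g_2(w')$, and contains nothing else. This type is bad exactly when $w=w'$ is a solution. ∎

#### From two structures to one

Within one structure, $\psi$ is equivalent to $\psi(\pi_1,\pi_2)\wedge\psi(\pi_2,\pi_1)$. This formula is symmetric in the two traces, and it is standard if $\psi$ is. So it suffices to classify symmetric policies.

**Theorem 14.** *Let $\psi$ be a symmetric standard policy. If $e$ is good and $\psi$ has a square, then checking $\psi$ within one structure is undecidable, even for three-valued structures. Otherwise it is tractable.*

*Proof.* If $e$ is bad, the policy says that $T(K)$ is empty, which is a reachability question. If there is no square, apply Theorem 13 with $K_1=K_2=K$.

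Now let $e$ be good and let $(t,A,B)$ be a square. Let $Z$ be the set of variables that occur only within $\mathrm{eq}(\cdot)$ and have entry $<$ or $>$ in $t$. The policy does not distinguish these entries from $\bot$, so $(t[Z],A\setminus Z,B\setminus Z)$ is also a square. We may thus assume that all entries $<$ and $>$ of $t$ belong to variables that occur only positively.

Put $U=(X\setminus M(t))\cup A\cup B$. The type $e[U]$ arises from the good type $t[A\cup B]$ by changing all entries $<$ and $>$ to $=$. This only makes positively occurring atoms true. So $e[U]$ is good.

Let $K$ generate both families from the proof of Theorem 13. Since $g_1$ and $g_2$ are injective, two traces of the same family have type $e$ or $e[U]$, and both types are good. By symmetry, the order of two traces from different families is irrelevant. So $K$ has a counterexample exactly when there is a solution. ∎

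**Remark 15.** The restriction to standard policies cannot simply be dropped. Take variables $c,x,y$, and require that any two different traces have distinct comparable $c$-words and differ in $x$ or $y$. Here $e$ is good, and the type $(<,=,=)$ forms a square with $\{x\}$ and $\{y\}$.

Nevertheless, this policy is tractable within one structure. First check its square-free consequence that the $c$-words are comparable and $\mathrm{eq}(c)\to\mathrm{eq}(x)\wedge\mathrm{eq}(y)$. If this holds, the length of the $c$-word determines the trace. Every counterexample path is then uniform of rank one, and Proposition 9 applies.

### 4.3 Model Checking Input/Output Policies

**Theorem 16.** *Let $\psi$ be an input/output policy with any number $k$ of trace variables. If all its obstructions are acyclic, then checking it within one structure is tractable. Otherwise this problem is undecidable, even for three-valued structures.*

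*Proof.* Suppose that all obstructions are acyclic, and take a counterexample in $T(K)^k$. By Lemma 6, there is a homomorphism $f$ from an obstruction $S$ into its set of traces. For each $\sigma\in S$, choose a complete path with trace $f(\sigma)$.

We interleave these paths so that, in every channel $(x,J)$, all members that write a given position of $x$ do so in the same step. Since $S$ is acyclic, its elements can be ordered so that each shares at most one channel $(x,J)$ with its predecessors. Add the paths in this order. Match the changes of $x$ in the new path with those of the predecessor in $J$ whose path has the longest $x$-word, for as long as both last. Insert all other steps of the new path separately.

Cut the resulting product path as follows.

- Let $x$ be an input with $\sigma(x)\le\tau(x)$. Cut right after the last change of $x$ in component $\sigma$, or at the start if there is none. The two copies of $x$ are equal up to this cut, and the first is constant after it. Variants preserve both facts, and hence the prefix relation.
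- Let $y$ be an output with $\sigma(y)\not\le\tau(y)$. If $f(\sigma)(y)$ is longer than $f(\tau)(y)$, variants preserve this by (F1). Otherwise, pin a position at which the two words differ.

Every variant now defines a homomorphism $S\to T(K)$. Arrange the components according to a counterexample in $S^k$, repeating components where necessary. Every element of $S$ is used, because the inclusion of a violating subset has a right inverse. Repeated components keep equal traces in all variants, by condition 3 of Definition 7. We obtain a uniform counterexample of rank at most $2k^2m+1$, and Proposition 9 applies.

Conversely, suppose that some obstruction $S$ is not acyclic. Take an edge on a cycle of its bipartite graph, joining a trace $\sigma_0$ and a channel $c_0$. For $\sigma\in S$ and $w\in\Gamma^+$, define a trace $\sigma_w$ that coincides with $\sigma$ on the outputs. For an input $x$, let $c$ be the $x$-channel containing $\sigma$, and put

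$$\sigma_w(x)=u\,\#\,\sigma(x),\qquad u=\begin{cases}g_1(w)&\text{if }c=c_0\text{ and }\sigma=\sigma_0,\\ g_2(w)&\text{if }c=c_0\text{ and }\sigma\ne\sigma_0,\\ w&\text{if }c\ne c_0.\end{cases}$$

Lemma 12 applies to the set $T$ of all these traces. If $w$ is a solution, then $\sigma\mapsto\sigma_w$ is a homomorphism, so $T$ contains a counterexample.

Now assume that $T$ has a violating subset. Deleting the prefixes $u\,\#$ is a homomorphism from this subset to $S$. It has a right inverse $\sigma\mapsto\sigma_{w(\sigma)}$ that is a homomorphism. This inverse preserves comparability of input words, so all members of a channel receive the same word $u$.

In particular, $w(\sigma)$ is constant on every channel other than $c_0$. The rest of the cycle connects $\sigma_0$ through such channels to another member $\sigma_1$ of $c_0$. So $w(\sigma_0)=w(\sigma_1)$. The channel $c_0$ then shows that this word is a solution. ∎

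### 4.4 Model Checking Hypernode Automata

A *hypernode automaton* $\mathcal H$ is a complete deterministic finite automaton over a nonempty set of actions, with a sentence at each node. It is checked against a Kripke structure with an initial world whose edges carry actions or the empty label $\varepsilon$.

For an action sequence $p$ and an action $a$, the *slice* $(p,a)$ consists of the traces of the following segments. They start in a world entered by the last action of a path from the initial world with action sequence $p$, or in the initial world if $p$ is empty. They follow $\varepsilon$-edges and end in a world with an outgoing $a$-edge.

The structure is accepted if every nonempty slice $(p,a)$ satisfies the sentence at the node that $\mathcal H$ reaches on $p$. The definition in [1] also tests certain subsets of these slices, which makes no difference for universal sentences.

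A policy holds either on all singleton sets or on none. In the second case we call it *void*. A node is *relevant* if it is reached by a run whose earlier nodes are not void.

**Theorem 17.** *Fix a hypernode automaton $\mathcal H$ whose nodes carry standard two-trace policies or input/output policies. If the policy at every relevant node is tractable within one structure, then model checking $\mathcal H$ is in NL. Otherwise it is undecidable, even for three-valued structures. One can decide from $\mathcal H$ which case holds.*

*Proof.* If a slice fails at an irrelevant node, then an earlier nonempty slice fails at the first void node of that run, and this node is relevant. So only relevant nodes need to be checked.

Let $k$ bound the number of trace variables in $\mathcal H$. Guess $p$ one action at a time, together with $k$ paths with action sequence $p$. Store only their current worlds and the current node. Then guess $a$. Run the NL algorithm for that node on the graph of $\varepsilon$-edges, with the $k$ worlds just entered as entries and the sources of $a$-edges as exits. Every counterexample in a slice is found this way, since it uses at most $k$ entry worlds. As NL is closed under complement, the upper bound follows.

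For the lower bound, take a relevant node with an undecidable policy, and an action sequence $p$ that witnesses its relevance. The hard instances for this policy have one entry world. Label their edges $\varepsilon$ and put a single path labeled $p$ in front of the entry. From every exit, add an edge labeled with one fixed action to a world without successors.

The earlier nonempty slices are singletons, which satisfy their policies. The only other nonempty slice is the trace set of the hard instance.

Finally, the criterion is decidable by Proposition 4, Lemma 6, and Theorems 14 and 16. ∎

In particular, the declassification automaton that motivates [1] can be checked in NL, since its policies are negation-free.

## 5 Related work

Hypernode logic and automata are from [1]. The journal version [2] also announces decidability for asynchronous hypernodes. Our comments on the construction refer to the arXiv version of [1].

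Other asynchronous hyperlogics [5, 6, 11] have undecidable model-checking problems and recover decidability by syntactic restrictions or by bounds on asynchrony. Regaud and Zimmermann [16] show that model checking Asynchronous HyperLTL is equivalent to truth in second-order arithmetic. These results concern whole logics or fragments. We know of no earlier classification of individual asynchronous policies.

The closest algorithmic work is the pattern logic for transducers of Filiot, Mazzocchi and Raskin [9], which builds on the counter technique of Gurari and Ibarra [10]. There, a counterexample pattern may compare input words freely, but it cannot require output words to be equal or prefix-related. Fixed formulas can be checked in NL, and allowing equality of outputs makes the logic undecidable. These methods account for Examples 3(a) and 3(b). Theorem 13 also covers policies whose counterexamples must match on many variables at once, and it shows that no further two-trace policy is decidable between two structures.

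Acyclicity is a familiar condition for constraints over rational relations. Barceló, Figueira and Libkin [4] prove a dichotomy by the shape of the comparison graph. Chain-free string constraints [3, 8] combine acyclic equations with disequalities. Theorem 16 combines this idea with the core argument for conjunctive queries of Chandra and Merlin [7]. It depends on fixed polarities, which Lemma 10 and Proposition 11 do not need.

Our lower bounds adapt the reduction of Rabin and Scott [15]. The first half of Lemma 8 is the usual Carathéodory argument for Parikh images, as in To [19]. The new ingredients are the square criterion and the proof that square-free policies have uniform counterexamples of bounded rank.

## 6 Conclusion

For two-trace policies checked between two structures, squares are the only cause of undecidability. Every other such policy can be checked in NL and has counterexamples of polynomial length. The same gap holds within one structure for standard policies and input/output policies. Hypernode automata built from them are likewise checkable in NL or undecidable.

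Our polynomial bounds have a degree that grows quickly with the number of variables, and we have not tried to optimize it. Within one structure, the classification of two-trace policies that are neither standard nor input/output remains open, and Remark 15 shows that it needs a finer criterion. Arbitrary policies on three or more traces, comparisons between different variables, and quantifier alternation also remain to be classified.
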